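# APPROXIMATING DIRECTED MULTICOMMODITY FLOW TAKES NEARLY QUADRATIC TIME UNDER THE STRONG EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleischer's approximation scheme for maximum multicommodity flow takes $\mathcal{O}^*(\epsilon^{-2}m^2)$ time on a network with $m$ edges, however many commodities there are. We prove that the exponent 2 cannot be lowered unless the strong exponential time hypothesis (SETH) fails. For $k=m^\kappa$ commodities, $0<\kappa\le 1$, SETH implies that estimating the optimal value in sparse directed networks to within any factor takes $(mk)^{1-o(1)}$ time. This matches known algorithms. For undirected networks with unit capacities, SETH implies that for every $\delta>0$ there is a fixed $\epsilon>0$ such that an $\epsilon$-approximate dual solution cannot be found in $\mathcal{O}(m^{2-\delta})$ time.

Under the stronger hypothesis $\forall\exists$-SETH, we obtain nearly quadratic lower bounds for the value of directed concurrent flow. We also obtain them for fully polynomial schemes that output a maximum, concurrent, or minimum cost concurrent flow in an undirected network, even when an optimal flow has linear size.

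All the bounds come from one construction, in which a path checks an assignment to nearly twice as many Boolean variables as it takes to name a node. The construction also shows that SETH implies the $k$-cycle hypothesis of fine-grained complexity.

**Key words.** multicommodity flow, concurrent flow, multicut, conditional lower bound, strong exponential time hypothesis

**AMS subject classifications.** 68Q17, 68Q25, 90C27, 90C35

## 1. Introduction.

We consider a network with $n$ nodes, $m$ edges, capacities $u(e)$, and $k$ commodities $(s_j,t_j)$. Each commodity sends a flow $f_j$ of value $|f_j|$ from $s_j$ to $t_j$, and all the flows share the capacities. In an undirected network, the two directions of an edge also share its capacity. A *maximum multicommodity flow* maximizes $\sum_j|f_j|$. Given demands $d_j$, a *maximum concurrent flow* maximizes the number $\lambda$ such that $|f_j|\ge\lambda d_j$ for all $j$. Given edge costs as well, a *minimum cost concurrent flow* is a cheapest maximum concurrent flow.

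A flow is *$\epsilon$-approximate* if it attains a $1-\epsilon$ fraction of the optimal value and, when there are costs, is no more expensive than an optimal flow. A *fully polynomial time approximation scheme* (FPTAS) finds one in time polynomial in the input size and $1/\epsilon$. The notation $\mathcal{O}^*$ suppresses polylogarithmic factors. Fleischer [13] gave an FPTAS for maximum multicommodity flow whose run time, $\mathcal{O}^*(\epsilon^{-2}m^2)$, does not involve $k$. Our goal is to determine whether the remaining factor $m^2$ is necessary.

We use two hypotheses about formulas in conjunctive normal form with $N$ variables and at most $h$ literals per clause, called $h$-CNF formulas. Both are taken to apply to randomized algorithms.

- **SETH** [17]. For every $\eta>0$ there is an $h$ such that satisfiability of $h$-CNF formulas cannot be decided in $\mathcal{O}(2^{(1-\eta)N})$ time.
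- **$\forall\exists$-SETH** [1, 7]. For every $0<\alpha<1$ and $\eta>0$ there is an $h$ such that statements $\forall x\,\exists y\,\Phi(x,y)$ cannot be decided in $\mathcal{O}(2^{(1-\eta)N})$ time. Here $\Phi$ is an $h$-CNF formula and $x$ consists of $\lceil\alpha N\rceil$ of its variables.

The second hypothesis implies the first. The flow algorithms we rule out may be randomized, with error probability at most $1/m$. All our networks have $\mathcal{O}(m)$ nodes and, after scaling, polynomially bounded integer data.

| problem | network | output | upper bound | this paper | hypothesis |
|---|---|---|---|---|---|
| max multiflow | directed | value, any factor | $m^{1+o(1)}k$ [8] | $(mk)^{1-\delta}$ | SETH |
| max multiflow | undirected | dual, fixed $\epsilon$ | $\mathcal{O}^*(m^2)$ [13] | $m^{2-\delta}$ | SETH |
| max multiflow | undirected | flow, FPTAS | $\mathcal{O}^*(m^2)$ [13] | $m^{2-\delta}$ | $\forall\exists$-SETH |
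| max concurrent flow | directed | value, any factor | $m^{1+o(1)}k$ [8] | $(mk)^{1-\delta}$ | $\forall\exists$-SETH |
| max concurrent flow | undirected | flow, FPTAS | $\mathcal{O}^*(m^2)$ [13] | $m^{2-\delta}$ | $\forall\exists$-SETH |
| max multiflow with a budget | undirected | value, fixed $\epsilon$ | $\mathcal{O}^*(m^2)$ [13] | $(mk)^{1-\delta}$ | SETH |
| min cost concurrent flow | undirected | flow, fixed $\epsilon$ | $m^{1+o(1)}k$ [9, 15] | $(mk)^{1-\delta}$ | $\forall\exists$-SETH |

FIG. 1.1. *Upper bounds for fixed $\epsilon$ and $k=\mathcal{O}(m)$, and the run times excluded here for every $\delta>0$. Bounds involving $k$ hold for $k=m^\kappa$, $0<\kappa\le1$. The others use $k=\Theta(m)$. A fixed $\epsilon$ depends on $\delta$ and $\kappa$.*

Garg and Könemann [14] introduced the framework on which Fleischer's scheme is built, and obtained $\mathcal{O}^*(\epsilon^{-2}km^2)$ time for maximum multicommodity flow. Fleischer removed the factor $k$. She also obtained $\mathcal{O}^*(\epsilon^{-2}m(m+k))$ time for concurrent flow, from which Karakostas [18] removed $k$ when the flow is represented implicitly. Madry [22] replaced one factor of $m$ by $n$.

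A second line of work is faster when there are few commodities. Sherman [25] achieved $\mathcal{O}^*(\epsilon^{-1}mk)$ time in undirected networks, and Chen, Graur, and Sidford [8] achieved $\epsilon^{-1}m^{1+o(1)}k$ time in directed ones. Kolmogorov [19] gives a recent algorithm and a comparison of the known bounds. For undirected networks, Haeupler, Hershkowitz, Li, Roeyskoe, and Saranurak [16] obtain a large constant approximation factor in time close to linear in $m+k$. For sparse networks with $k=m$, all of the approximation schemes above take at least quadratic time.

Less is known about lower bounds. Madry [22] notes that a flow may take quadratic time just to write down. This says nothing about the optimal value, the dual solution, or networks whose optimal flows are small. Ding, Kyng, and Zhang [12] show that solving two-commodity flow to high accuracy is as hard as linear programming, but their reduction does not concern constant $\epsilon$.

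The closest earlier work concerns short cycles in sparse graphs [4, 10, 11, 20]. The *$k$-cycle hypothesis* [5] asserts that for every $\delta>0$ there is a fixed length for which directed cycles of that length cannot be detected in $\mathcal{O}(m^{2-\delta})$ time. Hardness of directed maximum multicommodity flow follows easily from this assumption. Lincoln, Vassilevska Williams, and Williams [20] support the assumption with reductions from clique problems. These give the exponent 2 for weighted cycles and for "combinatorial" algorithms. Their reduction from Max-3-SAT, which applies to all algorithms, gives the exponent $3/2$. We know of no earlier derivation of the $k$-cycle hypothesis from SETH.

We present lower bounds for the three problems treated in [13]; see Figure 1.1. Under SETH, the exponent of directed maximum multicommodity flow with fixed $\epsilon$ and $m^\kappa$ commodities is exactly $1+\min\{\kappa,1\}$. So the run time must grow with $k$ until $k$ reaches $m$, and from there on Fleischer's bound is optimal. The same construction proves the $k$-cycle hypothesis from SETH. It also shows that a subquadratic flow algorithm would speed up satisfiability testing for branching programs of small exponential size.

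The main difficulty is that a node of the network can remember only half of an assignment, while the clauses refer to all of it. We keep the assignment in many small registers, each moving along an arithmetic progression. A node shows one term of each progression. An edge shows two consecutive terms of one progression, and thus reveals that part of the assignment. A single sum of squares forces all parts of the path to agree.

The test by a sum of squares is Behrend's [6], and it has been used in fine-grained reductions by Abboud, Lewi, and Williams [3]. Vrana and Christandl [27] use such tests to let a ring of parties share a variable twice as large as each connection between them. Our contribution is to apply the test to one small register at a time, which keeps the network sparse.

Our results have three limits. They concern sparse networks, and do not show that $mn$ time is needed on dense ones. They do not determine the dependence on $\epsilon$. They also leave open the complexity of estimating only the *value* in an undirected network without costs.

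The undirected bound for the dual is of separate interest. Fleischer's scheme certifies its flow with a dual solution. That solution is a fractional multicut, the input to the usual rounding algorithms for the multicut problem. Under SETH, no scheme that returns such a certificate is truly subquadratic, whatever its dependence on $\epsilon$.

## 2. Maximum multicommodity flow.

Let $\mathcal{P}$ be the set of paths that join the two terminals of some commodity. The problem and its dual are

$$\max\Big\{\sum_{P\in\mathcal P}x(P)\ :\ \sum_{P\ni e}x(P)\le u(e)\ \ \forall e,\quad x\ge0\Big\},\tag{P}$$

$$\min\Big\{\sum_e u(e)l(e)\ :\ \sum_{e\in P}l(e)\ge1\ \ \forall P\in\mathcal P,\quad l\ge0\Big\}.\tag{D}$$

We write OPT for their common value and $D(l)$ for the dual objective. A feasible $l$ is $\epsilon$-approximate if $D(l)\le(1+\epsilon)\mathrm{OPT}$.

All our reductions pass through the following objects. A *layered instance* of depth $L$ is a directed graph with node layers $V_0,\dots,V_L$ and edge sets $E_i\subseteq V_{i-1}\times V_i$, together with pairs $(s_j,t_j)\in V_0\times V_L$. No two pairs share a node, and each source $s_j$ has exactly one edge. The instance has *size* $M$ if it has $M$ edges and $\mathcal{O}(M)$ nodes. Adding isolated edges increases the size to any desired value.

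A directed path from $s_j$ to $t_j$ is called *direct*, and a pair that has one is *connected*. If edge directions are ignored, every path from $s_j$ to $t_j$ has at least $L$ edges, and only direct paths have exactly $L$.

### 2.1. The construction.

Write $[q]=\{0,\dots,q-1\}$. Fix integers $B$ and $p\le q$. An *assignment* is a pair $(a,b)\in[p]^B\times[q]^B$, and its $c$th *block* is $(a_c,b_c)$.

A *program* of length $T$ and width $W$ has memory states $[W]$, an initial state $w_{\rm in}$, and a final state $w_{\rm out}$. Its step $t$ reads a prescribed block $c_t$ and has a set $R_t$ of allowed transitions. The program *accepts* $(a,b)$ if there are states $w_0=w_{\rm in},w_1,\dots,w_T=w_{\rm out}$ such that
$$(w_{t-1},\,a_{c_t},\,b_{c_t},\,w_t)\in R_t\qquad\text{for }1\le t\le T.$$
Let $T_c$ be the number of steps that read block $c$. Let $\tau_t$ be the number of steps before step $t$ that read block $c_t$.

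We turn a program into a layered instance of depth $L=T+B+1$. Each of $V_1,\dots,V_L$ is a copy of the set of triples
$$(r,\sigma,w)\in[(T+1)q]^B\times[(T+1)q^2]\times[W].$$
We call $r_1,\dots,r_B$ the *registers* and $\sigma$ the *checksum*. There is one pair for each $a\in[p]^B$. Its source $s_a$ is a node of $V_0$, and its sink $t_a$ is the node $(a,0,w_{\rm out})$ of $V_L$. Figure 2.1 lists the edges. Coordinates that are not mentioned stay unchanged, and an edge is omitted if its head would be out of range.

```
Entry layer:
    s_a → (a, 0, w_in)

Reading layer t = 1, ..., T, with c = c_t:
    for each node (r, σ, w), each z in [q] and each w' in [W]
        if r_c − τ_t·z is in [p] and (w, r_c − τ_t·z, z, w') is in R_t
            add the edge   r_c ← r_c + z,   σ ← σ + z²,   w ← w'

Closing layer c = 1, ..., B:
    for each node (r, σ, w) and each z in [q]
            add the edge   r_c ← r_c − T_c·z,   σ ← σ − T_c·z²
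```

FIG. 2.1. *The edges of the layered instance.*

LEMMA 2.1. *The pair $(s_a,t_a)$ is connected if and only if the program accepts $(a,b)$ for some $b\in[q]^B$. The numbers of nodes and edges are*
$$\mathcal{O}\big(L\,(T+1)^{B+1}q^{B+3}W^2\big).$$

*Proof.* Each layer after the first has $(T+1)^{B+1}q^{B+2}W$ nodes, and each node has at most $qW$ outgoing edges. This gives the size.

Suppose the program accepts $(a,b)$. Follow an accepting run, and choose $z=b_c$ in every layer that concerns block $c$. Before reading layer $t$, register $c=c_t$ holds $a_c+\tau_tb_c$. Thus $r_c-\tau_tz=a_c$, and the required edge exists. After the reading layers, $r_c=a_c+T_cb_c$ for each $c$, and $\sigma=\sum_cT_cb_c^2$. The closing layers restore $r=a$ and $\sigma=0$. All values stay in range, so the path reaches $t_a$.

Conversely, take a path from $s_a$ to $t_a$. Let $z_t$ be the value it uses in reading layer $t$, and let $b_c$ be the value it uses in closing layer $c$. The registers return to $a$ and the checksum returns to 0, so
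$$\sum_{t:\,c_t=c}z_t=T_cb_c\quad\text{for each }c,\qquad\qquad\sum_tz_t^2=\sum_cT_cb_c^2 .$$
Consequently,
$$\sum_t(z_t-b_{c_t})^2=\sum_tz_t^2-2\sum_cb_c\sum_{t:\,c_t=c}z_t+\sum_cT_cb_c^2=0 .$$
Hence $z_t=b_{c_t}$ for every $t$. It follows that before reading layer $t$, register $c=c_t$ holds $a_c+\tau_tb_c$. The transition tested in that layer is therefore a transition on the block $(a_c,b_c)$. The memory states along the path form an accepting run on $(a,b)$. □

When $p=q$, there are $q^{2B}$ assignments. For a short program of small width and for large $B$, the instance has size only slightly more than $q^B$. This is the source of the exponent 2.

THEOREM 2.2. *For all $0<\delta<\kappa\le1$ there is a constant $L\ge2$ such that the following hold for layered instances of depth $L$ and size $M$ with at most $M^\kappa$ pairs.*

*(a) Under SETH, no algorithm decides in $\mathcal{O}(M^{1+\kappa-\delta})$ time whether some pair is connected.*

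*(b) Under $\forall\exists$-SETH, no algorithm decides in $\mathcal{O}(M^{1+\kappa-\delta})$ time whether every pair is connected.*

*Proof.* Put $\alpha=\kappa/(1+\kappa)\le1/2$ and $\eta=\delta/4$. Let $h$ be the clause size supplied by the relevant hypothesis, and let $B=\lceil(4h+3)/\eta\rceil$.

Take an $h$-CNF formula $\Phi(x,y)$ on $N$ variables, where $x$ consists of $\lceil\alpha N\rceil$ of them. In case (a) the split is arbitrary. Set
$$p=2^{\lceil\alpha N/B\rceil},\qquad q=2^{\lceil(1-\alpha)N/B\rceil}.$$
After adding unused variables, we regard $x$ as the bits of $a\in[p]^B$ and $y$ as the bits of $b\in[q]^B$.

The program runs through all $B^h$ sequences of $h$ blocks. For each sequence, it reads the blocks in turn and stores their values. At the last of these reads, it requires that every clause whose variables lie in these blocks be satisfied, and it clears its memory. Every clause is tested at least once, so the program accepts exactly the satisfying assignments. Its length is the constant $T=hB^h$, and its width is at most $q^{2h}$.

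By Lemma 2.1, some pair is connected if and only if $\Phi$ is satisfiable. Every pair is connected if and only if $\forall x\,\exists y\,\Phi(x,y)$ holds. The depth is a constant. The size is $\mathcal{O}(q^{B+3+4h})$, so we can pad it to
$$M=\Theta\big(2^{(1+\eta)(1-\alpha)N}\big).$$
Since $\kappa(1-\alpha)=\alpha$, the number of pairs is $p^B\le2^{\alpha N+B}\le M^\kappa$ for large $N$.

Building the instance takes $M\cdot\mathrm{poly}(N)$ time, which is $\mathcal{O}(M^{1+\kappa-\delta})$. Finally, $(1-\alpha)(1+\kappa)=1$ and $1-\alpha\ge1/2$, so
$$M^{1+\kappa-\delta}=\mathcal{O}\big(2^{(1+\eta)(1-\delta/2)N}\big)=\mathcal{O}\big(2^{(1-\eta)N}\big).$$
An algorithm with the stated run time would therefore contradict the hypothesis. □

### 2.2. Directed networks.

THEOREM 2.3. *Assume SETH, and let $0<\delta<\kappa\le1$. No algorithm distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1$ in $\mathcal{O}(m^{1+\kappa-\delta})$ time on acyclic networks with unit capacities and at most $m^\kappa$ commodities. In particular, OPT cannot be approximated to within any factor in this time.*

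*Proof.* Give every edge of a layered instance capacity 1, and make each pair a commodity. Then $\mathrm{OPT}\ge1$ if some pair is connected, and $\mathrm{OPT}=0$ otherwise. Apply Theorem 2.2(a). □

The possibility that $\mathrm{OPT}=0$ is not essential. Add a directed cycle through all the nodes, with total capacity $m^{-c}$. The network becomes strongly connected, and the two cases become $\mathrm{OPT}\le m^{-c}$ and $\mathrm{OPT}\ge1$.

COROLLARY 2.4. *Assume SETH. For every $\delta>0$ there is an $L$ such that no algorithm detects a cycle with $L$ edges in a directed graph in $\mathcal{O}(m^{2-\delta})$ time. Nor can the length of a shortest directed cycle be approximated to within a factor less than 2 in this time.*

*Proof.* In a layered instance, identify each $s_j$ with $t_j$. The length of every cycle is then a multiple of $L$. A cycle of length $L$ exists exactly when some pair is connected. Apply Theorem 2.2(a) with $\kappa=1$. □

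The lower bounds that have been derived from the $k$-cycle hypothesis, such as those in [5, 11], therefore hold under SETH.

If we do not insist on constant depth, an assumption weaker than SETH suffices. A *nondeterministic branching program* is an acyclic graph with a source and a sink, some of whose edges are labeled by literals. It accepts an assignment if some path from the source to the sink has only true labels. Hardness of satisfiability for such programs was proposed in [2] as a safer substitute for SETH.

COROLLARY 2.5. *Suppose that, for some $\delta>0$, the problem of Theorem 2.3 with $\kappa=1$ can be solved in $\mathcal{O}(m^{2-\delta})$ time. Then for some $\eta>0$, satisfiability of nondeterministic branching programs with $N$ variables and at most $2^{\eta N}$ nodes can be decided in $\mathcal{O}(2^{(1-\eta)N})$ time.*

*Proof.* We may assume $\delta<1/2$. Let $B=\lceil24/\delta\rceil$, $\eta=\delta/(16(B+4))$, and $p=q=2^{\lceil N/(2B)\rceil}$.

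We simulate a branching program with $S$ nodes by a program of width $S$ and length $BS$ that reads the blocks cyclically. The memory holds the current node. A step may stay at that node, follow an unlabeled edge, or follow an edge whose label is a true literal of the block being read.

By Lemma 2.1, the instance has size $\mathcal{O}(S^{B+4}q^{B+3})=\mathcal{O}(2^{(1+\delta/4)N/2})$. The flow algorithm decides it in $\mathcal{O}(2^{(1-\delta/4)N})$ time. □

### 2.3. Undirected networks.

If directions are simply dropped, a commodity can zigzag between the layers, and nothing makes it prefer a direct path. We add commodities that compete for every edge, so that only a direct path is worth the capacity it uses.

Take a layered instance of depth $L$, and put $K=L+1$. Choose $J$ undirected copies of its edges, with repetition allowed, and call them *links*. Join the ends of each link by a new path of $2K$ edges. The link and this path form a *ring* with $2K+1$ edges. Each ring has $2K+1$ *arcs* of $K$ consecutive edges, and we add a commodity between the two ends of each arc. The pairs of the layered instance are also commodities. All capacities are 1.

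We call the result a *ring network*, and we put $\beta=(2K+1)J/K\le3J$. Parallel links can be avoided by subdividing edges, which does not change (P) or (D).

LEMMA 2.6. *In a ring network:*

*(a) A feasible flow that sends $\phi$ units on direct paths has value at most $\beta+\phi/K$.*

*(b) Every feasible flow of value $\phi$ on direct paths extends to a feasible flow of value $\beta+\phi/K$.*

*(c) Every feasible solution $l$ of (D) satisfies $\sum_{\text{links }e}\max\{0,\,l(e)-1/K\}\le D(l)-\beta$.*

*Proof.* (a) A path can leave and reenter a ring only at the two ends of its link, so leaving the ring never saves edges. Hence every path of a ring commodity has at least $K$ edges. A path of an original pair has $K-1$ edges if it is direct, and at least $K$ edges otherwise. The total capacity is $K\beta$. A flow of value $v$ therefore satisfies $Kv-\phi\le K\beta$.

(b) Suppose the direct paths put load $y\le1$ on a link. Send $(1-y)/K$ on every arc of its ring. Send a further $y$ on each of the two arcs that make up the new path. Every edge of the ring now has load 1, and the ring commodities receive $(2K+1-y)/K$ in total. The loads $y$ sum to $L\phi$, so the combined flow has value $\phi+\beta-L\phi/K=\beta+\phi/K$.

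(c) Let $\rho$ be the total length of the ring of $e$. Adding the constraints for all its arcs gives $\rho\ge2+1/K$. Adding the constraints for the two arcs of the new path gives $\rho\ge2+l(e)$. Thus $\rho-(2+1/K)\ge\max\{0,\,l(e)-1/K\}$. Now sum over the rings. □

A single direct path changes OPT very little. However, a dual solution has to give *every* direct path length at least 1, and by part (c) it can afford to lengthen only a few links. So it shows us where to look. Liu [21] uses approximate vertex covers in a similar spirit in the dynamic setting.

THEOREM 2.7. *Assume SETH. For every $\delta>0$ there is an $\epsilon>0$ such that no algorithm computes an $\epsilon$-approximate solution of (D) in $\mathcal{O}(m^{2-\delta})$ time on undirected networks with unit capacities and $\mathcal{O}(m)$ commodities.*

*Proof.* Assume $\delta<1$, and take $L$ from Theorem 2.2(a) with $\kappa=1$ and $\delta/2$ in place of $\delta$. Put
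$$\theta=L^{-2L/\delta},\qquad\epsilon=\frac{\theta}{6LK^2}.$$
Suppose that the algorithm exists. Given a layered instance of size $M$, we call the procedure of Figure 2.2 on $(E_1,\dots,E_L)$.

```
Input:  edge sets F_1 ⊆ E_1, ..., F_L ⊆ E_L
Output: whether some pair is connected by edges of these sets

    if some F_i is empty, return NO
    build the ring network with ⌈M/|F_i|⌉ links for each edge of F_i
    l ← an ε-approximate solution of (D)
    X_i ← the edges of F_i all of whose links have l ≥ 1/K + 1/K²
    if |X_i| > θ|F_i| for some i, return YES
    for i = 1 to L
        recurse with F_i replaced by X_i
    return YES if some recursive call does, and NO otherwise
```

FIG. 2.2. *Finding a connected pair from approximate dual solutions.*

Each layer has between $M$ and $2M$ links. So $J\le2LM$, and the network has $\Theta(M)$ edges and $\mathcal{O}(M)$ commodities.

Suppose first that no pair is connected. Then $\mathrm{OPT}\le\beta$ by Lemma 2.6(a), so $D(l)-\beta\le3\epsilon J$. By Lemma 2.6(c), at most $3\epsilon JK^2\le\theta M$ links have length at least $1/K+1/K^2$. Each edge of $X_i$ accounts for at least $M/|F_i|$ of these links, so $|X_i|\le\theta|F_i|$. The recursive calls concern subgraphs, and by induction they all return NO.

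Now suppose that there is a direct path. If none of its edges lies in any $X_i$, we can choose links along it of total length less than
$$L\Big(\frac1K+\frac1{K^2}\Big)=\frac{K^2-1}{K^2}<1 .$$
This contradicts the feasibility of $l$. So the path has an edge in some $X_i$, and it survives in the $i$th recursive call. By induction, the procedure returns YES.

Each recursive call shrinks one set by a factor of at least $1/\theta$. The dual algorithm is therefore called only at depths up to
$$\frac{L\log M}{\log(1/\theta)}=\frac\delta2\log_LM .$$
There are $\mathcal{O}(M^{\delta/2})$ calls, and with probability $1-o(1)$ all of them are correct. The total time is $\mathcal{O}(M^{2-\delta/2})$, contradicting Theorem 2.2(a). □

We next consider schemes that return only a flow. The flow may be given as a list of paths with amounts, or as a list of the nonzero values $f_j(e)$. To exclude a lower bound that is due merely to the size of the output, we use special families of networks. A family is *concise* if each member has an optimal flow whose paths have $\mathcal{O}(m)$ edges in total.

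An approximate flow may miss a few direct paths, but it cannot miss most of them. We use this to verify that every pair is connected, removing verified pairs as we go. Rohatgi [23] uses a related idea for approximate matchings. The sampling step below, which limits congestion, is a variant of the standard one in [26].

Fix $0<\delta<1$ and $c\ge0$. For layered instances of constant depth $L$ and size $M$, put
$$\theta=\frac{\delta}{2c+2},\qquad g=\lceil3M^\theta\ln M\rceil,\qquad\epsilon=\frac1{16LgM^\theta}.\tag{2.1}$$
Call a set $U$ of pairs *spread* if $|U|>M^{1-\theta}$ and its pairs have direct paths, one each, such that no edge lies on more than $g$ of them.

LEMMA 2.8. *Suppose that a procedure takes a set $U$ of pairs, runs in $\mathcal{O}(M^{2-\delta}\epsilon^{-c})$ time, and returns only connected pairs of $U$. Suppose that when $U$ is spread, it returns at least $|U|/(2g)$ pairs with probability at least $1-1/M$. Then we can decide whether every pair is connected in $\mathcal{O}^*(M^{2-\theta})$ time, with error probability $o(1)$.*

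*Proof.* For each connected pair, call the direct path found by a fixed deterministic search its *canonical* path.

Sample each pair with probability $M^{-\theta}$, and search for the canonical paths of the sampled pairs. If one of these pairs is not connected, answer NO. For each edge on the paths found, search backward from its tail and forward from its head. Then discard every pair that has a direct path through that edge. With high probability this stage takes $\mathcal{O}(M^{2-\theta})$ time.

An edge that lies on more than $g$ canonical paths is missed with probability at most $(1-M^{-\theta})^g\le M^{-3}$. So with probability at least $1-M^{-2}$, no edge lies on more than $g$ canonical paths of the remaining pairs.

Let $U$ be the set of remaining pairs. While $|U|>M^{1-\theta}$, call the procedure. If it returns fewer than $|U|/(2g)$ pairs, answer NO. Otherwise remove the returned pairs from $U$. When the loop ends, test each remaining pair by a search, and answer YES if all are connected.

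Only connected pairs are ever removed, so an answer of YES is correct. If every pair is connected, then with high probability $U$ is spread in each call, and the answer is YES. There are $\mathcal{O}(g\log M)$ calls, and they take
$$\mathcal{O}^*\big(M^{\theta}\cdot M^{2-\delta}\cdot M^{2c\theta}\big)=\mathcal{O}^*(M^{2-\theta})$$
time in total. □

THEOREM 2.9. *Assume $\forall\exists$-SETH, and let $\delta>0$ and $c\ge0$. There is a concise family of undirected networks, with unit capacities and $\mathcal{O}(m)$ commodities, on which no scheme outputs an $\epsilon$-approximate maximum multicommodity flow in $\mathcal{O}(m^{2-\delta}\epsilon^{-c})$ time.*

*Proof.* Assume $\delta<1$, and take $L$ from Theorem 2.2(b) with $\kappa=1$ and $\theta/2$ in place of $\delta$. It suffices to build the procedure of Lemma 2.8 from such a scheme.

Given $U$, form the ring network with one link for each edge, keeping only the original pairs in $U$. By Lemma 2.6(a) and (b), extending a maximum flow on direct paths gives an optimal flow. A basic maximum flow on direct paths uses at most $M$ paths, so these networks form a concise family.

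Run the scheme with the $\epsilon$ of (2.1). Return the pairs whose flow contains a direct path in its support. This takes time linear in the size of the output.

Suppose $U$ is spread. Sending $1/g$ on each of its paths is feasible, so $\mathrm{OPT}\ge\beta+|U|/(gK)$. Each pair sends at most one unit on direct paths, because they all begin with the same link. Hence $\mathrm{OPT}\le\beta+|U|/K\le4M$.

Let $\phi$ be the amount on direct paths in a path decomposition of the output. Its value is at least $\mathrm{OPT}-4\epsilon M$, so Lemma 2.6(a) gives
$$\phi\ \ge\ \frac{|U|}g-4K\epsilon M\ \ge\ \frac{|U|}g-\frac{M^{1-\theta}}{2g}\ \ge\ \frac{|U|}{2g}.$$
Each pair contributes at most 1 to $\phi$, so at least $|U|/(2g)$ pairs are returned. □

## 3. Maximum concurrent flow.

A concurrent flow must serve every commodity, so the natural question to encode is whether every pair is connected. Write $\lambda^*$ for the optimal value.

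THEOREM 3.1. *Assume $\forall\exists$-SETH, and let $0<\delta<\kappa\le1$. No algorithm approximates $\lambda^*$ to within any factor in $\mathcal{O}(m^{1+\kappa-\delta})$ time on acyclic networks with unit capacities, unit demands, and at most $m^\kappa$ commodities.*

*Proof.* Give a layered instance with $k$ pairs unit capacities and demands. Then $\lambda^*\ge1/k$ if every pair is connected, and $\lambda^*=0$ otherwise. Apply Theorem 2.2(b). □

Rings do not suffice for undirected concurrent flow. Their commodities would have fixed demands, and we do not know in advance on which links to leave room. Instead we place all the spare capacity on one edge, and we let the added commodities move it to wherever it is needed.

Take a layered instance of depth $L\ge2$ and size $M$, a set $U$ of its pairs, and the number $g$ from (2.1). Make each edge into one undirected link of capacity 1. Add two new nodes $v^*$ and $w^*$, joined by an edge of capacity $M+L|U|/g$.

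Attach a *ladder* to each link $v_0w_0$. It has new nodes $v_i,w_i$ for $0<i<L$, and it ends at $v_L=v^*$ and $w_L=w^*$. Its *rails* $v_{i-1}v_i$ and $w_{i-1}w_i$ have capacity 1. Its inner *rungs* $v_iw_i$, for $0<i<L$, have capacity 2. The link is its first rung, and the shared edge $v^*w^*$ is its last.

For $1\le i\le L$, add the commodities $(v_{i-1},w_i)$ and $(w_{i-1},v_i)$, each with demand 1. Give each pair in $U$ demand $1/g$.

LEMMA 3.2. *If $U$ is spread, then $\lambda^*=1$, and some optimal flow has paths with $\mathcal{O}(M)$ edges in total. Moreover, every $\epsilon$-approximate flow sends at least $|U|/g-6L\epsilon M$ units on direct paths.*

*Proof.* Send $1/g$ on the direct path of each pair in $U$. Suppose this puts load $y\le1$ on a given link. In the $i$th square of its ladder, each of the two commodities has one two-edge path through rung $i-1$ and one through rung $i$. Send $(1-y)/2$ on the first and $(1+y)/2$ on the second.

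Each rail then has load 1. The square puts load $1-y$ on rung $i-1$ and load $1+y$ on rung $i$. Thus the link has total load 1, and each inner rung has load 2. The shared edge has load $\sum(1+y)=M+L|U|/g$, where the sum is over all links. So every demand is met, with paths of total size $\mathcal{O}(M)$.

The terminals of a ladder commodity are not adjacent, so all its paths have at least 2 edges. Now consider a path of a pair in $U$ that uses a ladder. If it visits $v^*$ or $w^*$, it has at least $2L$ edges. Otherwise each of its excursions into a ladder can be replaced by that ladder's link, which makes it shorter. In both cases the path has more than $L$ edges. So the direct paths are the only paths of these pairs with at most $L$ edges.

Let $h_j=2$ for the ladder commodities and $h_j=L$ for the pairs in $U$. The total capacity is
$$C=4LM+L|U|/g=\sum_jh_jd_j\le5LM .$$
Consider a feasible flow with $|f_j|\ge\lambda d_j$ for all $j$. Let $\psi$ be the amount that the pairs in $U$ send on paths that are not direct. Adding the loads of all edges gives $C\ge\lambda C+\psi$. Hence $\lambda^*=1$, and an $\epsilon$-approximate flow has $\psi\le\epsilon C$. Its flow on direct paths is at least
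$$(1-\epsilon)\frac{|U|}g-\epsilon C\ \ge\ \frac{|U|}g-6L\epsilon M.\qquad\square$$

THEOREM 3.3. *Assume $\forall\exists$-SETH, and let $\delta>0$ and $c\ge0$. There is a concise family of undirected networks with $\mathcal{O}(m)$ commodities on which no scheme outputs an $\epsilon$-approximate maximum concurrent flow in $\mathcal{O}(m^{2-\delta}\epsilon^{-c})$ time.*

*Proof.* Choose $L$ as in the proof of Theorem 2.9. The family consists of the ladder networks for spread sets $U$.

Given any $U$, run the scheme on its ladder network with the $\epsilon$ of (2.1), and stop it if it exceeds its time bound. Return the pairs whose flow contains a direct path. If $U$ is spread, Lemma 3.2 shows that direct paths carry at least $|U|/(2g)$ units, and each pair accounts for at most one unit. So this procedure satisfies Lemma 2.8, contradicting Theorem 2.2(b). □

## 4. Minimum cost concurrent flow.

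With costs, no additional commodities are needed, since unit costs already favor direct paths. The undirected bounds then hold for fixed $\epsilon$ and for every polynomial number of commodities up to $m$. We begin with maximum multicommodity flow subject to a budget on the total cost, where even the value is hard to estimate.

THEOREM 4.1. *Assume SETH, and let $0<\delta<\kappa\le1$. There is an $\epsilon>0$ for which the maximum value of a multicommodity flow within a given budget cannot be approximated to within a factor $1-\epsilon$ in $\mathcal{O}(m^{1+\kappa-\delta})$ time. This holds on undirected networks with unit capacities, unit costs, and at most $m^\kappa$ commodities.*

*Proof.* Drop the directions from a layered instance of depth $L$, and set the budget to $L$. If some pair is connected, the maximum value is 1. Otherwise every path costs at least $L+1$, and the value is at most $L/(L+1)$. Take $\epsilon=1/(L+2)$, and apply Theorem 2.2(a). □

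THEOREM 4.2. *Assume $\forall\exists$-SETH, and let $0<\delta<\kappa\le1$. There are an $\epsilon>0$ and a concise family of undirected networks, with unit costs and at most $m^\kappa$ commodities, on which no algorithm outputs an $\epsilon$-approximate minimum cost concurrent flow in $\mathcal{O}(m^{1+\kappa-\delta})$ time. This remains true if the cost may exceed the optimum by a factor $1+\epsilon$.*

*Proof.* Take $L$ from Theorem 2.2(b) with $\delta/2$ in place of $\delta$, and put $\epsilon=1/(4L+2)$. Given a layered instance and a set $U$ of its pairs, drop the directions. Give the edge at each source capacity 1, and give all other edges capacity $|U|$. All costs are 1, and each pair in $U$ has demand 1.

Suppose every pair in $U$ is connected. Then $\lambda^*=1$ and the optimal cost is $L|U|$, attained by one direct path for each pair. These networks form our concise family.

In such a network, consider an approximate flow that sends $\psi$ units on paths that are not direct. Its cost is at least $(1-\epsilon)L|U|+\psi$ and at most $(1+\epsilon)L|U|$, so $\psi\le2\epsilon L|U|$. Direct paths therefore carry at least
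$$(1-\epsilon-2\epsilon L)|U|=|U|/2$$
units. Each pair sends at most one unit, so the flow exhibits a direct path for at least half of the pairs.

Start with $U$ equal to the set of all pairs. Run the algorithm for its allotted time, and remove from $U$ the pairs for which it exhibits a direct path. If fewer than half are removed, answer NO. Otherwise repeat, and answer YES when $U$ is empty. This decides whether every pair is connected in $\mathcal{O}(M^{1+\kappa-\delta}\log M)$ time, contradicting Theorem 2.2(b). □

## REFERENCES

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. Scheduling lower bounds via AND subset sum. In *ICALP*, 2020.

[2] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In *STOC*, 2016.

[3] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *ESA*, 2014.

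[4] U. Agarwal and V. Ramachandran. Fine-grained complexity for sparse graphs. In *STOC*, 2018.

[5] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *ICALP*, 2019.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[7] K. Bringmann and B. R. Chaudhury. Polyline simplification has cubic complexity. In *SoCG*, 2019.

[8] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

[9] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[10] M. Dalirrooyfard, C. Jin, V. Vassilevska Williams, and N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. In *FOCS*, 2022.

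[11] M. Dalirrooyfard and V. Vassilevska Williams. Conditionally optimal approximation algorithms for the girth of a directed graph. In *ICALP*, 2020.

[12] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *ICALP*, 2022.

[13] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, 13:505–520, 2000.

[14] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In *FOCS*, 1998.

[15] M. D. Grigoriadis and L. G. Khachiyan. Approximate minimum-cost multicommodity flows in $\tilde O(\epsilon^{-2}KNM)$ time. *Mathematical Programming*, 75:477–482, 1996.

[16] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. In *STOC*, 2024.

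[17] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[18] G. Karakostas. Faster approximation schemes for fractional multicommodity flow problems. *ACM Transactions on Algorithms*, 4(1), 2008.

[19] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

[20] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *SODA*, 2018.

[21] Y. P. Liu. On approximate fully-dynamic matching and online matrix-vector multiplication. In *FOCS*, 2024.

[22] A. Madry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. In *STOC*, 2010. arXiv:1003.5907.

[23] D. Rohatgi. Conditional hardness of earth mover distance. In *APPROX/RANDOM*, 2019.

[24] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005. (Origin of the splitting of variables into halves in reductions from SETH.)

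[25] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

[26] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20:100–125, 1991.

[27] P. Vrana and M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Communications in Mathematical Physics*, 352:621–627, 2017.
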